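# Lower Bounds for Every First-Order Theory in Relational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we observe the substructure induced by $n$ random individuals of a large relational structure, and want to estimate the probability that a first-order theory holds on $k$ random individuals. The generalization bounds of Kuželka, Wang and Schockaert value such a sample at about $n/k$ independent observations. We determine how much a good choice of theory can improve on this. A fixed theory gains at most a constant factor, whichever estimator is used. A theory that depends on $k$, but has a bounded number of variables, gains at most a factor of order $\log k$. As our main result, we show that this factor is attained, by four-variable theories whose probabilities range over almost all of $[0,1]$.

## 1 Introduction

A relational training example with $n$ individuals contains $\binom nk$ fragments of size $k$, but these fragments overlap. Kuželka, Wang and Schockaert [1] showed that they are at least as useful as $\lfloor n/k\rfloor$ independent fragments. For a class of theories of VC-dimension $d$, they bounded the expected error by roughly $\sqrt{dk/n}$, and proved a tail bound with exponent of order $n\varepsilon^2/k$.

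The factor $k$ cannot be removed for all theories at once. The probability of $\exists X:\mathit{smokes}(X)$ changes substantially when a $1/k$ fraction of the population starts smoking, and a sample much smaller than $k$ will not notice. However, the theories are chosen by the modeller. A single hard theory leaves open whether others support much better bounds.

In this paper we prove lower bounds that hold for every theory, and construct the theories for which they are tight. Consider theories with a bounded number of variables (at least four), whose probability varies by at least $1/2$ between structures. The smallest worst-case error that such a theory can have is

$$\Theta\left(\sqrt{\frac{k}{n\log k}}\right).$$

The lower bound holds because about $\log k$ individuals with random relationships decide the truth of any such theory. For the upper bound, we build a theory that responds gradually to these individuals, and to every other change in the population.

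## 2 Preliminaries

We consider a function-free language with equality and a finite, non-empty set of predicates of positive arity. A *theory* is a set of closed formulas without constants. Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.1 Relational Learning Setting

We use the setting of [1, 2]. An *example* $\Upsilon$ consists of a finite set of constants $\mathcal C_\Upsilon$ and the set of ground atoms over $\mathcal C_\Upsilon$ that are true. Its restriction to $S\subseteq\mathcal C_\Upsilon$ is the *fragment* $\Upsilon\langle S\rangle$. The fraction of size-$k$ fragments satisfying $\Phi$ is denoted by $Q_{\Upsilon,k}(\Phi)$.

The unknown *global example* $\aleph$ has $N$ constants, where $N\ge n\ge k$ may be arbitrarily large. We observe $\Upsilon=\aleph\langle\mathcal C_\Upsilon\rangle$ for a uniformly random size-$n$ set $\mathcal C_\Upsilon$. Then $\mathbb E[Q_{\Upsilon,k}(\Phi)]=Q_{\aleph,k}(\Phi)$.

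**Definition 1 (Minimax error).** An *estimator* $\widehat Q$ is a possibly randomized function of $\Upsilon$ and $N$. We let

$$R_{n,k}(\Phi)=\inf_{\widehat Q}\ \sup_\aleph\ \mathbb E\big|\widehat Q-Q_{\aleph,k}(\Phi)\big|.$$

The probability of a tautology can be estimated without any data, so a lower bound must account for how much the probability can vary.

**Definition 2 (Range).** Let $Q^+$ and $Q^-$ be the limits, as $N\to\infty$, of the maximum and the minimum of $Q_{\aleph,k}(\Phi)$ over examples with $N$ constants. The *range* of $\Phi$ is $\Delta_k(\Phi)=Q^+-Q^-$.

The limits exist because, by unbiasedness, the maximum is non-increasing in $N$ and the minimum is non-decreasing.

### 2.2 Theories with Few Variables

A *$v$-variable theory* uses at most $v$ variable names. These can be quantified repeatedly, and the length of the formulas is unrestricted.

An *extension* of distinct constants $a_1,\dots,a_j$ is a truth assignment to those atoms over $a_1,\dots,a_j,y$ that contain $y$. For $j<v$, the number of extensions is at most

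$$\tau=2^{\sum_P\left(v^{\mathrm{ar}(P)}-(v-1)^{\mathrm{ar}(P)}\right)},$$

where the sum is over the predicates. An example has the *extension property* if, for all $0\le j<v$, every extension of every $j$ distinct constants is realized by some further constant $y$. A constant is *isolated* if it occurs in no true atom. We write $A+j$ for the example $A$ with $j$ isolated constants added.

**Fact 1** (see [10]). (a) Any two examples with the extension property satisfy the same $v$-variable theories. (b) So do $A+j$ and $A+j'$ whenever $j,j'\ge v$.

Both parts follow from the $v$-pebble game. In (a), Duplicator can maintain an arbitrary partial isomorphism. In (b), she can maintain one that is the identity on $A$.

### 2.3 Random Subsets

Let $S$ be a uniformly random size-$k$ subset of $\mathcal C_\aleph$, where $N\ge2k$. The *linear weight* of a real function $g$ is

$$W(g)=\max_\ell\ \big(\mathbb E[g(S)\ell(S)]\big)^2,$$

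where $\ell$ ranges over the functions $\ell(S)=\sum_{x\in S}h(x)$ with mean $0$ and variance $1$. Note that $\sqrt W$ is a seminorm and that $W(g)\le\operatorname{Var}g$.

**Fact 2** (see [14, 15]).

(a) The average of $g$ over the size-$k$ subsets of $\mathcal C_\Upsilon$ has variance at most $\frac kn W(g)+\left(\frac kn\right)^2\operatorname{Var}g$.

(b) If $S'$ is obtained from $S$ by exchanging a random member for a random non-member, then $\operatorname{Var}g\le\frac k2\,\mathbb E[(g(S)-g(S'))^2]$.

Part (a) comes from the orthogonal decomposition of $g$ by degree. Averaging keeps the components orthogonal, and multiplies the squared norm of the degree-$j$ component by $\prod_{i=0}^{j-1}\frac{(k-i)(N-n-i)}{(n-i)(N-k-i)}\le(k/n)^j$. Part (b) is the spectral gap inequality for the Bernoulli–Laplace chain.

**Fact 3** (see [16, 17]). Let $r$ count the members of $S$ in a fixed set of $pN$ constants. Then $r$ has variance $\sigma^2=kp(1-p)\frac{N-k}{N-1}$, and $P[|r-kp|\ge u]\le2e^{-2u^2/k}$. Its probability mass function is log-concave, is at most $1/\sigma$, and has a mode within $1$ of $kp$. The tail bound holds for every $N\ge k$.

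## 3 Motivation

In a relational marginal problem [2], the modeller selects some formulas, estimates their probabilities, and fits a maximum entropy model to the estimates. A larger $k$ lets the formulas describe larger patterns, but weakens the guarantees from [1]. It is therefore natural to look for formulas that avoid this cost. Without any restriction on the logic, they exist.

**Example 1.** Let $\rho(r)=\min\{1,\max\{0,2r/k-1/2\}\}$ and $s_r=\rho(0)+\dots+\rho(r)$, with $s_{-1}=0$. Let $\Phi$ state that the number $r$ of smokers in the fragment satisfies $\lfloor s_r\rfloor>\lfloor s_{r-1}\rfloor$. Then $\Delta_k(\Phi)=1$. Nevertheless, for $n\ge k^2$, the expected error of $Q_{\Upsilon,k}(\Phi)$ is at most $C/\sqrt n$ on every global example. We verify this in the appendix.

The theory in this example uses about $k$ variables to count the smokers. Formulas used in relational learning typically have few variables, and our results show that this restriction changes the answer.

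## 4 Summary of the Results

The first theorem concerns a theory that stays fixed while $k$ grows.

**Theorem 1.** *For every finite theory $\Phi$ there is $c_\Phi>0$ such that for all $n\ge k\ge1$,*

$$R_{n,k}(\Phi)\ge c_\Phi\,\Delta_k(\Phi)\sqrt{k/n}.$$

The second theorem has explicit constants, so it also applies to theories that are tailored to $k$ and $n$.

**Theorem 2.** *Let $\Phi$ be a $v$-variable theory with $\Delta=\Delta_k(\Phi)>0$, and let $\lambda=2\tau\log(4\tau k^v/\Delta)$. For all $n\ge k$,*

$$R_{n,k}(\Phi)\ge c\,\Delta\sqrt{\frac{k}{\lambda n}}.$$

*Moreover, for every estimator and every $0<\varepsilon\le\Delta/12$,*

$$\sup_\aleph P\left[\big|\widehat Q-Q_{\aleph,k}(\Phi)\big|\ge\varepsilon\right]\ge\frac14\exp\left(-\frac{720\,\lambda n\varepsilon^2}{k\Delta^2}\right).$$

These lower bounds pass to every hypothesis class containing $\Phi$. If the language and $v$ are fixed and $\Delta\ge1/2$, then $\lambda=O(\log k)$. Thus, for such a class, the effective sample size in the two theorems of [1] cannot be raised beyond $O((n/k)\log k)$. The third theorem shows that the logarithm is needed.

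**Theorem 3.** *For every sufficiently large $k$ there is a four-variable theory $\Phi_k$, of length polynomial in $k$, over one unary and one binary predicate, with the following properties. Its range satisfies $\Delta_k(\Phi_k)\ge1-e^{-ck}$, and for every global example and every $n\ge k\log k$,*

$$\mathbb E\left[\big(Q_{\Upsilon,k}(\Phi_k)-Q_{\aleph,k}(\Phi_k)\big)^2\right]\le\frac{Ck}{n\log k}.$$

Fix $v\ge4$ and a language containing a unary and a binary predicate. For large $k$ and $n\ge k\log k$, Theorems 2 and 3 give

$$\min\big\{R_{n,k}(\Phi):\ \Phi\text{ has }v\text{ variables},\ \Delta_k(\Phi)\ge\tfrac12\big\}=\Theta\left(\sqrt{\frac{k}{n\log k}}\right).$$

## 5 Related Work

The quantity $Q_{\Upsilon,k}(\Phi)$ is a U-statistic under sampling without replacement. Ai, Kuželka and Wang proved Bernstein-type inequalities and finite-population corrections for such statistics [3, 4]. Ai, Chen, Kuželka and Wang [5] recently replaced $\lfloor n/k\rfloor$ by $n/k$ in the Hoeffding and Bernstein inequalities. For large $N$ and a theory of probability $1/2$, all these bounds have order $\sqrt{k/n}$, so they do not give Theorem 3. Minsker and Yao [6] bound U-processes of growing order in terms of the variance of their linear part. We determine how small the worst-case value of that variance can be for a logical theory.

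Lower bounds that apply to each individual class are known in neighbouring settings, but they do not grow with $k$. The bound of Livni and Mansour [7] for $k$-ary discriminators contains a factor $2^{-7k^3}$. The bound of Holzman, Moran and Shlimovich [8] for product spaces does not involve the number of coordinates, and they ask for which classes a dependence on this number is unavoidable. Our results address the analogous question for first-order theories.

Several of our tools are classical. The extension property underlies the zero-one law [9, 10], and Lemma 1 uses Le Cam's two-point method [18]. Boolean functions of small linear weight are familiar from the study of noise sensitivity [11], where the measure is fixed. Here a single function has to work for all global examples. Lemma 3 is a moment bound in the style of Clarkson and Shor [12], combined with the usual branching argument for hitting sets. Example 1 is based on one-bit quantization of Bernstein polynomials, as studied by Güntürk and Li [13].

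## 6 Derivation of the Bounds

In Section 6.1 we show that a probability is hard to estimate whenever a few individuals can change it. In Section 6.2 we find such individuals for every theory, which proves Theorems 1 and 2. The proof of Theorem 3 has two steps. In Section 6.3 we construct a graph statistic that is stable on random fragments of every graph. In Section 6.4 we round this statistic to a truth value, using the sampling noise in the fragment as the source of randomness.

### 6.1 From Rare Individuals to Lower Bounds

A *marking model* generates a random example on any finite set of constants. Each constant is *marked* with probability $t$, each constant receives a random *label*, and each ground atom receives a fair coin. These choices are independent, and the labels have a common distribution that does not depend on $t$. The truth of an atom is a fixed function of its predicate, its coin, the equalities among its arguments, and their marks and labels. We write $F(t)$ for the probability that the example generated on $k$ constants satisfies $\Phi$.

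**Lemma 1.** *Let $\lambda\ge1$ and $n\ge k$. Suppose that a marking model satisfies $|F(t_*)-F(0)|\ge\gamma>0$ for some $t_*\le\min\{1,\lambda/k\}$. Then for every estimator and every $0<\varepsilon\le\gamma/6$,*

$$\sup_\aleph P\left[\big|\widehat Q-Q_{\aleph,k}(\Phi)\big|\ge\varepsilon\right]\ge\frac14\exp\left(-\frac{180\,\lambda n\varepsilon^2}{k\gamma^2}\right).$$

*Consequently, $R_{n,k}(\Phi)\ge c\gamma\sqrt{k/(\lambda n)}$.*

*Proof.* Write $t=\sin^2\alpha$. As $t$ runs through $[0,t_*]$, the angle $\alpha$ runs through an interval of length at most $\frac\pi2\sqrt{t_*}$. Divide this interval into $\lfloor\gamma/(3\varepsilon)\rfloor\ge\max\{2,\gamma/(6\varepsilon)\}$ equal pieces. Their length $\xi$ satisfies

$$\xi\le\frac\pi4,\qquad\xi\le\frac{3\pi\varepsilon}\gamma\sqrt{\frac\lambda k}.$$

The endpoints of some piece give parameters $t,t'$ with $|F(t)-F(t')|\ge3\varepsilon$.

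Generate $\aleph$ on $N$ constants with parameter $t$. Then $Q_{\aleph,k}(\Phi)$ has mean $F(t)$. Its variance is at most $k^2/N$, because disjoint fragments are independent. The same holds for $t'$. Let $\delta$ be the supremum in the statement. The test that chooses whichever of $F(t),F(t')$ is closer to $\widehat Q$ errs with probability at most $\delta+o(1)$ under either parameter, as $N\to\infty$.

On the other hand, $\Upsilon$ is a function of $n$ independent marks and of further randomness that does not depend on the parameter. The Hellinger affinity between the two distributions of the marks is $\cos^n\xi$. By Le Cam's inequality [18, Lemma 2.3], the two error probabilities of any test add up to at least $\frac12\cos^{2n}\xi\ge\frac12e^{-2n\xi^2}$. Since $18\pi^2<180$, the tail bound follows. For the last claim, take $\varepsilon=\frac\gamma6\sqrt{k/(\lambda n)}$. ∎

We say that some constants of a marking model *copy* an example $B$ if their labels are uniform in $\mathcal C_B$, and an atom among them is true exactly when the corresponding atom on their labels is true in $B$. If the unmarked constants copy $B$, then $|F(0)-Q_{B,k}(\Phi)|\le k^2/|\mathcal C_B|$, since this bounds the probability of a repeated label.

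**Remark 1.** Every theory has a marking model with $|F(1)-F(0)|\ge\Delta_k(\Phi)/2$. Let the unmarked constants copy a sufficiently large example that minimizes the probability of $\Phi$. Let the marked constants copy one that maximizes it, and make all other atoms false. Hence Lemma 1 applies with $\gamma=\Delta_k(\Phi)/2$ whenever $\lambda\ge k$.

### 6.2 Deciding a Theory with Few Individuals

*Proof of Theorem 1.* Let $\Phi$ have $v$ variables. We may assume that $\Delta_k(\Phi)>0$ and, by Remark 1, that $k$ exceeds a constant depending on $\Phi$. For a possibly empty example $A$, let $b(A)\in\{0,1\}$ be the truth value of $\Phi$ in $A+j$ for $j\ge v$. This is well defined by Fact 1(b).

Suppose first that $b(A)\ne b(\emptyset)$ for some $A$. Let the marked constants copy $A$, and let the unmarked ones be isolated. Then $F(0)=b(\emptyset)$. At $t=1/k$, consider the event that exactly $|\mathcal C_A|$ constants are marked and that their labels are distinct. For $k\ge|\mathcal C_A|+v$, its probability is at least some $\gamma_A>0$ that does not depend on $k$. On this event, $\Phi$ has truth value $b(A)$. So Lemma 1 applies with $\gamma=\gamma_A$ and $\lambda=1$.

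Now suppose that $b$ is constant. After negating $\Phi$ if necessary, we have $b\equiv0$. Let the marked constants be isolated, and let the unmarked ones copy an example for which $F(0)\ge\frac34Q^+$. The theory is false as soon as $v$ constants are marked, so

$$F(t)=\sum_{j<v}a_j\,t^j(1-t)^{k-j}\qquad\text{with }a_j\ge0.$$

Choose $\lambda\ge1$, depending only on $v$, such that $\lambda^ve^{-(\lambda-1)/2}\le1/4$. For $k\ge\max\{\lambda,2v\}$, a term-by-term comparison gives

$$F(\lambda/k)\le\lambda^v\left(1-\frac{\lambda-1}{k-1}\right)^{k-v}F(1/k)\le\frac14F(1/k)\le\frac14Q^+.$$

The last step holds because $F(1/k)$ is an average of values $Q_{\aleph,k}(\Phi)$ over examples of any given size $N$. Hence $F(0)-F(\lambda/k)\ge Q^+/2\ge\Delta_k(\Phi)/2$, and Lemma 1 applies again. ∎

This proof gives no control over the size of $A$. To obtain a bound that is uniform in $\Phi$, we give the marked constants random relationships.

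*Proof of Theorem 2.* By Remark 1 we may assume $\lambda\le k$. Since $\tau\ge2$, this implies $k\ge2v$. Let $b\in\{0,1\}$ be the truth value of $\Phi$ on examples with the extension property. One of $Q^+,Q^-$ is at distance at least $\Delta$ from $b$. We can therefore let the unmarked constants copy an example for which $|F(0)-b|\ge\frac34\Delta$. Every atom with a marked argument is decided by its coin.

Take $t_*=\lambda/k$, and fix $j<v$ constants together with one of their extensions. For each other constant $y$, consider the event that $y$ is marked and that the relevant coins agree with the extension. These events are independent, and each has probability at least $t_*/\tau$. By the union bound, the extension property fails with probability at most

$$\tau k^ve^{-t_*(k-v)/\tau}\le\tau k^ve^{-\lambda/(2\tau)}=\Delta/4.$$

Thus $|F(t_*)-b|\le\Delta/4$, and Lemma 1 applies with $\gamma=\Delta/2$. ∎

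### 6.3 A Statistic That Changes Slowly

In this section we work in an arbitrary directed graph, possibly with loops. We write $z\to a$ for an edge, and identify a vertex set $G$ with the subgraph it induces. For $a,b\in G$, let

$$X_G(a,b)=\{a,b\}\cup\{z\in G:\text{ exactly one of }z\to a\text{ and }z\to b\text{ holds}\}.$$

The pair $(a,b)$ is *ordered* in $G$ if $\to$ is a strict linear order on $X_G(a,b)$. A triple $(a,b,y)$ is *valid* in $G$ if

- the pair $(a,b)$ is ordered and $y\in X_G(a,b)$, and
- every $z\in G\setminus X_G(a,b)$ satisfies $(z\to y)\Leftrightarrow(z\to a)$.

Let $K_G(a,b)$ be the set of all $y$ for which $(a,b,y)$ is valid. We define

$$T(G)=\max|K_G(a,b)|,\qquad U(G)=\max|X_G(a,b)|,\qquad L(G)=\log(1+T(G)).$$

Both maxima are over ordered pairs, and are $0$ if there are none. We have $T(G)\le U(G)\le|G|$, with equality when $G$ is a strict linear order.

**Lemma 2.** *Adding a vertex to $G$ decreases $T$ by at most a factor $2$. Moreover, there is a set $K\subseteq G$ of size $T(G)$ such that $T(G\setminus\{x\})\ge T(G)-\mathbb 1(x\in K)$ for all $x\in G$.*

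*Proof.* Call a pair of sets $K\subseteq X\subseteq G$ a *witness* if $X$ is strictly linearly ordered and each $z\in G\setminus X$ has an edge to all of $K$ or to none of $K$. We claim that $T(G)$ is the largest size of $K$ in a witness.

For an ordered pair, $(K_G(a,b),X_G(a,b))$ is a witness. Conversely, take a witness with $K\neq\emptyset$, and let $a,b$ be the first and last elements of $K$. Then $X_G(a,b)$ is the interval of $X$ from $a$ to $b$. Each vertex outside this interval, whether in $X$ or not, has an edge to all or to none of $K$. So $(a,b)$ is ordered and $K\subseteq K_G(a,b)$, which proves the claim.

Now take an optimal witness. When a vertex $x$ is added, keep $X$, split $K$ according to the edges from $x$, and keep the larger part. When $x$ is removed, delete it from $K$ and $X$. In both cases we obtain a witness. ∎

In particular, one vertex changes $L$ by at most $\log2$. We next show that a random vertex usually changes it by much less. Suppose that the whole graph has $M$ vertices, and let $G_r$ consist of the first $r$ vertices in a uniformly random ordering.

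A vertex $x\notin G$ *breaks* a triple that is valid in $G$ if the triple is not valid in $G\cup\{x\}$. Let $\beta(G)$ be the maximum, over valid triples, of the fraction of vertices outside $G$ that break the triple. If there is no valid triple, let $\beta(G)=0$.

**Lemma 3.** *If $3\le r\le\min\{k,M/2\}$, then $\mathbb E[\beta(G_r)]\le C(\log k)/r$.*

*Proof.* Fix a triple $(a,b,y)$. Its validity is preserved when other vertices are deleted. Call $O$ an *obstruction* if it is a minimal set of other vertices such that the triple is not valid in $\{a,b,y\}\cup O$. Obstructions have at most three elements, because the axioms of a strict linear order involve at most three vertices and the condition on $z$ involves one.

Let $m=\lceil\log k\rceil$. We count the ways of choosing a size-$r$ set $G$, a triple valid in $G$, and a set $Y$ of $m$ vertices each of which breaks the triple. Put $H=G\cup Y$. The set $Y$ meets every obstruction inside $H$, since $G$ contains none. No proper subset of $Y$ does so, since $G\cup\{x\}$ contains an obstruction for each $x\in Y$.

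Given $H$ and the triple, there are at most $3^m$ such sets $Y$. Indeed, each can be built by repeatedly taking the first obstruction in $H$ that is not yet met, and selecting one of its elements that belongs to $Y$. By minimality, this process selects all of $Y$.

Let $B=(M-r)\beta(G_r)$ be the largest number of vertices that break a single valid triple. The count gives

$$\mathbb E\binom Bm\le(r+m)^3\,3^m\,\frac{\binom M{r+m}}{\binom Mr}\le(2k)^3\left(\frac{3(M-r)}r\right)^m.$$

We have $(B/m)^m\le1+\binom Bm$ and $(2k)^{3/m}\le C$. Jensen's inequality therefore yields $\mathbb E[B]\le m+Cm(M-r)/r$. Dividing by $M-r\ge r$ completes the proof. ∎

**Lemma 4.** *Let $3\le s\le r\le\min\{k,M/2\}$ and $r-s\le k^{0.4}$. Then*

$$\mathbb E\,|L(G_r)-L(G_s)|\le\frac{C(r-s)\log k}{s},\tag{1}$$

$$P\left[\left|U(G_s)-\tfrac sr\,U(G_r)\right|>k^{0.21}\right]\le\frac{C(r-s)\log k}{s}+2k^2e^{-2k^{0.02}}.\tag{2}$$

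*Proof.* For (1), it suffices to treat $r=s+1$. Let $x$ be the added vertex. Given the set $G_r$, the vertex $x$ is uniform in it. By Lemma 2, $L(G_r)$ exceeds $L(G_s)$ for at most $T(G_r)$ choices of $x$, and then by at most $1/T(G_r)$. So the expected positive part of $L(G_r)-L(G_s)$ is at most $1/r$.

For the negative part, condition on $G_s$. We may assume $T(G_s)>0$, and we take a pair $(a,b)$ attaining $T(G_s)$. Let $\alpha$ be the fraction of $y\in K_{G_s}(a,b)$ for which $x$ breaks $(a,b,y)$. Then $\mathbb E[\alpha\mid G_s]\le\beta(G_s)$. Using the pair $(a,b)$ and Lemma 2, we get $T(G_r)\ge\max\{1-\alpha,\frac12\}\,T(G_s)$. Hence $L(G_s)-L(G_r)\le2\alpha$, and Lemma 3 gives (1).

For (2), note that given the set $G_r$, the difference $G_r\setminus G_s$ is a uniformly random subset of size $r-s$. By Fact 3 and the union bound, except with probability $2k^2e^{-2k^{0.02}}$, all $a,b\in G_r$ satisfy

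$$\Big|\,|X_{G_r}(a,b)\cap G_s|-\tfrac sr|X_{G_r}(a,b)|\,\Big|\le k^{0.21}.\tag{3}$$

If $U(G_r)>0$, choose a pair attaining it, by a rule that depends only on the set $G_r$. Except with probability $2(r-s)/r$, this pair lies in $G_s$, where it is then ordered. With (3), we obtain $U(G_s)\ge\frac srU(G_r)-k^{0.21}$.

If $U(G_s)>0$, choose a pair $(a,b)$ attaining it. This pair is ordered exactly when $(a,b,a)$ is valid. It therefore remains ordered in $G_r$, except with probability $\sum_{j=s}^{r-1}\mathbb E[\beta(G_j)]\le C(r-s)(\log k)/s$. With (3), we obtain $U(G_s)\le\frac srU(G_r)+k^{0.21}$. Each of the two inequalities is trivial when the corresponding maximum is $0$. ∎

### 6.4 From the Statistic to a Theory

We use the predicates $\mathit{red}/1$ and $\mathit{edge}/2$, and call a constant *blue* if it is not red. A set $S$ of constants induces two graphs, $S^{\rm red}$ and $S^{\rm blue}$. Let $\psi(u)$ equal $0$ for $u\le0.9\log k$, equal $1$ for $u\ge0.95\log k$, and be linear in between. Define

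$$\varphi(S)=\psi\big(L(S^{\rm red})\big)\,\psi\big(L(S^{\rm blue})\big),$$

$$\theta(S)=\text{the fractional part of }k^{0.65}\log\big(1+U(S^{\rm red})\big),$$

$$f(S)=\mathbb 1\big(\theta(S)<\varphi(S)\big).$$

The threshold $\theta$ will behave like a uniform random number whenever $\varphi>0$. We require both colours to be present so that the number of red constants fluctuates.

**Lemma 5.** *There is a four-variable theory $\Phi_k$, of length polynomial in $k$, that holds in a size-$k$ fragment exactly when $f=1$. For large $k$, it satisfies $\Delta_k(\Phi_k)\ge1-e^{-ck}$.*

*Proof.* We use variables $A,B,Y,Z$, all restricted to one colour. Membership of $Y$ in $X(A,B)$ is quantifier-free. For an ordered pair, membership in $K(A,B)$ needs one quantifier, over $Z$. If $\chi(Y)$ is either of these formulas, put

$$\omega_1(Y)=\chi(Y),\qquad\omega_{j+1}(Y)=\chi(Y)\wedge\exists Z\,\big(\mathit{edge}(Z,Y)\wedge\omega_j(Z)\big),$$

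where $\omega_j(Z)$ is obtained by exchanging the names $Y$ and $Z$. Then $\exists Y\,\omega_j(Y)$ says that the set defined by $\chi$ contains a walk on $j$ vertices.

A set of at most $k$ vertices is strictly linearly ordered exactly when any two distinct members are adjacent in some direction and it contains no walk on $k+1$ vertices. In that case, it has at least $j$ members exactly when it contains a walk on $j$ vertices. Hence $T\ge j$ and $U\ge j$ can be expressed with four variables and length $O(k)$. Since $f$ is a function of three integers in $\{0,\dots,k\}$, a polynomial-size Boolean combination of these sentences defines it.

If there are no red constants, then $f=0$. Suppose instead that each colour makes up half of $\aleph$ and is linearly ordered. Then $\varphi=f=1$ whenever both colours have at least $k^{0.95}$ members in $S$. By Fact 3, this has probability at least $1-e^{-ck}$. ∎

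It remains to bound $W(f)$. From now on, $k$ is large and $\aleph$ is any global example with $N\ge4k$. Let $p$ be its fraction of red constants. We call $\aleph$ *balanced* if both $kp$ and $k(1-p)$ are at least $k^{0.9}/2$.

Order the red constants and the blue constants independently and uniformly at random. Let $G_j$ and $G'_j$ be the respective initial segments of size $j$, and put $S_j=G_j\cup G'_{k-j}$. A uniformly random size-$k$ set can be generated as $S=S_r$, where $r$ has the distribution in Fact 3 and is independent of the orderings.

Call an integer $j$ *central* if $|j-kp|\le2k^{0.6}$. In a balanced example, every central $j$ satisfies

$$k^{0.9}/4\le j\le pN/2,\qquad k^{0.9}/4\le k-j\le(1-p)N/2.$$

Lemma 4 is therefore available for both colours.

**Lemma 6.** *If $\aleph$ is balanced, then $\operatorname{Var}\varphi\le C/\log k$.*

*Proof.* In Fact 2(b), compare both $\varphi(S)$ and $\varphi(S')$ with $\varphi(S\cap S')$. This gives

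$$\operatorname{Var}\varphi\le2\,\mathbb E\sum_{x\in S}\big(\varphi(S)-\varphi(S\setminus\{x\})\big)^2.$$

The function $\psi$ has Lipschitz constant $20/\log k$, and one vertex changes $L$ by at most $\log2<1$. Given a central value of $r$, the red constants therefore contribute at most

$$\frac{400}{\log^2k}\cdot r\cdot\mathbb E\,|L(G_r)-L(G_{r-1})|\le\frac C{\log k}$$

to the expected sum, by (1). The same holds for the blue constants. The other values of $r$ contribute at most $2ke^{-8k^{0.2}}$, by Fact 3. ∎

**Lemma 7.** *If $\aleph$ is balanced, then the rounding error $g=f-\varphi$ satisfies $W(g)\le Ck^{-0.03}$.*

*Proof.* Let $w=\lfloor k^{0.4}\rfloor$ and $\eta=k^{-0.03}$. Divide the support of $r$ into consecutive *windows* of $w$ integers, the last of which may be shorter. Let $I$ be the window containing $r$, and let $s=\min I$. Let $\mathcal G$ be the $\sigma$-field generated by $I$ and the two orderings.

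Take $\ell(S)=\sum_{x\in S}h(x)$ with mean $0$ and variance $1$. Since $|g|\le1$, the Cauchy–Schwarz inequality gives

$$|\mathbb E[g\ell]|\le\sqrt{\mathbb E\,\big|\mathbb E[g\mid\mathcal G]\big|}+\sqrt{\mathbb E\operatorname{Var}(\ell\mid\mathcal G)}.\tag{4}$$

We show that both expectations on the right are $O(\eta)$.

*The linear function hardly changes within a window.* The variance of $\ell$ is $k\frac{N-k}{N-1}$ times the average of $h^2$, so this average is at most $2/k$. The average of $h^2$ over either colour is then at most $4k^{-0.9}$. Given $r$, the difference $\ell(S_r)-\ell(S_s)$ is a sum of at most $2w$ terms $\pm h(x)$, where each $x$ is uniform within its colour. Since $\ell(S_s)$ is $\mathcal G$-measurable,

$$\mathbb E\operatorname{Var}(\ell\mid\mathcal G)\le\mathbb E\big[(\ell(S_r)-\ell(S_s))^2\big]\le16w^2k^{-0.9}=O(k^{-0.1}).$$

*The count $r$ is almost uniform within its window.* Let $\pi$ be the probability mass function of $r$, and let $\bar g=\frac1{|I|}\sum_{j\in I}g(S_j)$. By Fact 3, $\pi$ is unimodal and its maximum is $O(k^{-0.45})$. Hence

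$$\mathbb E\,\big|\mathbb E[g\mid\mathcal G]-\bar g\big|\le\sum_I\sum_{j\in I}\left|\pi(j)-\frac{\pi(I)}{|I|}\right|\le w\sum_j|\pi(j+1)-\pi(j)|=O(k^{-0.05}).$$

*The rounding error averages out over a window.* It remains to show that $\mathbb E|\bar g|=O(\eta)$. Except with probability $2e^{-2k^{0.2}}$, the window $I$ consists of $w$ central integers. Fix such a window. Call $j\in I$ *regular* if

$$|L(G_j)-L(G_s)|\le\eta,\qquad|L(G'_{k-j})-L(G'_{k-s})|\le\eta,\qquad\left|U(G_s)-\tfrac sj\,U(G_j)\right|\le k^{0.21}.$$

Let $\zeta$ be the fraction of $j\in I$ that are not regular. By Lemma 4 and Markov's inequality, $\mathbb E[\zeta]=O(k^{-0.4})$. We now fix the orderings and prove that $|\bar g|=O(\eta+\zeta)$.

Suppose first that $1+T(G_s)<k^{0.9}/2$. Then every regular $j$ has $1+T(G_j)<k^{0.9}$, so $\varphi(S_j)=f(S_j)=0$. Thus $|\bar g|\le\zeta$.

Otherwise, $1+U(G_s)\ge k^{0.9}/2$. For regular $j$, we have $\varphi(S_j)=\varphi(S_s)+O(\eta)$ and

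$$1+U(G_j)=\tfrac js\,\big(1+U(G_s)\big)\big(1+O(k^{-0.69})\big).$$

Put $\delta=k^{0.65}/s$, so that $k^{-0.35}\le\delta\le4k^{-0.25}$. Taking logarithms and using $\log(j/s)=(j-s)/s+O(w^2/s^2)$, we find

$$\theta(S_j)\equiv\theta(S_s)+\delta(j-s)+O(k^{-0.04})\pmod1.$$

Consider the arithmetic progression $\theta(S_s)+\delta(j-s)$, for $j\in I$, on the circle $\mathbb R/\mathbb Z$. Each full turn puts $u/\delta+O(1)$ of its terms into any given arc of length $u$. The fraction of its terms in that arc is therefore

$$u+O\left(\delta+\frac1{w\delta}\right)=u+O(k^{-0.05}).$$

For regular $j$, the value $f(S_j)$ indicates whether the corresponding term lies in the arc $[0,\varphi(S_s))$, unless that term is within $O(\eta)$ of an endpoint of the arc. So the average of $f(S_j)$ over $I$ is $\varphi(S_s)+O(\eta+\zeta)$. The same is true of the average of $\varphi(S_j)$. Thus $|\bar g|=O(\eta+\zeta)$, and (4) gives $W(g)=O(\eta)$. ∎

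*Proof of Theorem 3.* Take $\Phi_k$ from Lemma 5. For large $k$, we have $N\ge n\ge k\log k\ge4k$.

If $f(S)=1$, then $S$ contains more than $k^{0.9}-1$ constants of each colour. When $\aleph$ is not balanced, Fact 3 therefore gives $W(f)\le P[f=1]\le2e^{-ck^{0.8}}$. When $\aleph$ is balanced, Lemmas 6 and 7 give

$$W(f)\le2\operatorname{Var}\varphi+2W(g)\le\frac C{\log k}.$$

In both cases, unbiasedness and Fact 2(a) bound the mean squared error by

$$\frac{Ck}{n\log k}+\left(\frac kn\right)^2\le\frac{(C+1)k}{n\log k}.\qquad∎$$

## 7 Concluding Remarks

We have shown that the effective sample size $n/k$ from [1] can be improved by at most a constant factor for a fixed first-order theory, when the error is measured relative to the range of its probability. For theories with a bounded number of variables, at least four, the largest possible gain has order $\log k$. Example 1 shows that without this bound the gain can have order $k$.

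Several questions remain. We do not know whether three variables suffice for Theorem 3, or whether equality can be avoided. That theorem controls the mean squared error, and we have not proved a matching improvement of the tail exponent. Its constants are also far too large for practical use. Finally, our lower bounds allow arbitrary global examples. Background knowledge, such as transitivity of a relation, can exclude the individuals used in Theorem 2, and it would be interesting to know which gains are then possible.

## A Omitted Proofs

*Proof of the claims in Example 1.* Write $f(r)=\lfloor s_r\rfloor-\lfloor s_{r-1}\rfloor\in\{0,1\}$. This is $0$ for $r\le k/4$ and $1$ for $r\ge3k/4$, so the range is $1$. The error bound is immediate for $k=1$. For $k\ge2$ we have $N\ge n\ge2k$, and by Fact 2(a) it suffices to show that $W(f)\le C/k$.

Let $p$ be the fraction of smokers in $\aleph$. If $p\notin[1/8,7/8]$, then Fact 3 gives $\operatorname{Var}f\le2e^{-ck}$. Otherwise, $\sigma^2$ has order $k$. The conditional expectation of a linear function $\ell$ given $r$ is affine in $r$, so

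$$\sqrt{W(f)}=|\operatorname{Cov}(f(r),r)|/\sigma.$$

Let $u_r$ be the fractional part of $s_r$. Then $f(r)=\rho(r)-(u_r-u_{r-1})$. Since $\rho$ is $(2/k)$-Lipschitz, we have $|\operatorname{Cov}(\rho(r),r)|\le2\sigma^2/k$.

For the other term, put $q(j)=(j-kp)\,P[r=j]$. Summation by parts bounds $|\operatorname{Cov}(u_r-u_{r-1},r)|$ by the total variation of $q$. By Fact 3, $|q|$ is log-concave on each side of $kp$. It is also at most $2$, because a unimodal probability mass function at distance $i$ from its mode is at most $1/(i+1)$. The total variation of $q$ is therefore at most $8$. Hence $\sqrt{W(f)}\le2\sigma/k+8/\sigma\le C/\sqrt k$. ∎
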